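# Divergence of the Sparse One-Column Quasi-Newton Method on a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Martínez's Quasi-Newton method in its sparsity-preserving form, where the modified column corresponds to the largest coordinate of the step. We construct a nonsingular *linear* system of nine equations on which the nonrestarted method diverges to infinity in exact arithmetic. This happens for open cones of initial points and of initial matrix errors, however small these are. For $n\ge10$ we obtain a cubic system on which the nonrestarted method, started with the exact Jacobian, diverges from a fraction at least $1-9/n-O(\varepsilon)$ of the cube of radius $\varepsilon$ about the solution. With restarts every $m$ iterations, we show that the best dimension-independent tolerance for the restart matrices, in the maximum norm, has order $2^{-m}$.

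*AMS Subject Classification:* 65H10.

*Key words:* Nonlinear systems, Quasi-Newton methods, column updating, sparsity, divergence.

## 1. Introduction

Quasi-Newton methods for the problem

$$F(x)=0,\qquad F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n,$$

generate approximations to a solution $x^*$ by

$$B_ks^k=-F(x^k),\qquad x^{k+1}=x^k+s^k. \tag{1}$$

Martínez [4] proposed to obtain $B_{k+1}$ by correcting a single column of $B_k$, in those rows where the sparsity structure allows it. He proved local linear convergence when, every $m$ iterations, $B_k$ is replaced by a matrix within a tolerance $\delta$ of $F'(x^*)$. His bound for the matrix error grows by a factor larger than $n^2$ per iteration. He left open whether the restarts are necessary.

Later work ([3, 5, 6]) concerns mainly the version in which the whole column is corrected. That version converges locally without restarts when $n=2$ ([5]). By Gay's theorem on rank-one secant updates ([2]), it also solves a linear system in at most $2n$ steps, provided the matrices remain nonsingular. Schubert's method ([9]), the standard sparsity-preserving update, converges locally and superlinearly without restarts ([7]). One might therefore expect the sparse one-column method to be safe at least for linear systems, or at least outside a negligible set of initial data.

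We show that both expectations are false. On one fixed linear system the method diverges for a proportion of the initial data which stays bounded away from zero as $(x^0,B_0)$ approaches $(x^*,F'(x^*))$. For suitable cubic systems of large dimension, with $B_0=F'(x^0)$, the proportion is close to one. In both cases the iteration would converge if $B_0$ were never updated.

Our example rests on a cycle which repeats itself up to scaling. This device is familiar from the counterexamples of Dai [1] and Mascarenhas [8] to the global convergence of the BFGS method. Here the cycle takes place arbitrarily near a nonsingular solution, and it attracts the neighbouring trajectories.

In Section 2 we define the method and determine the restart tolerance up to a factor 8. In Section 3 we prove the divergence theorems. Section 4 contains conclusions and open questions.

## 2. The Restart Tolerance

**General Hypotheses:** Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it. The function $F$ is $C^1$ on an open convex set containing a zero $x^*$, the matrix $F'(x^*)$ is nonsingular, and $\|F'(x)-F'(x^*)\|\le K\|x-x^*\|^p$ with $K,p>0$. Integration along a segment gives

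$$\|F(x')-F(x)-F'(x^*)(x'-x)\|\le K\varepsilon^p\|x'-x\| \tag{2}$$

for $x,x'$ within $\varepsilon$ of $x^*$.

**The Method:** Let $I_j$ be the set of indices $i$ for which $\partial f_i/\partial x_j$ does not vanish identically. A matrix *has the pattern* if its $(i,j)$ entry is zero whenever $i\notin I_j$. We start with such a matrix $B_0$. After the step (1), choose $j$ with $|s^k_j|=\|s^k\|$, breaking ties arbitrarily, and set

$$b^{k+1}_{ij}=b^k_{ij}+f_i(x^{k+1})/s^k_j\qquad(i\in I_j). \tag{3}$$

The other entries are kept. We call the $j$-th variable the *pivot*. The method stops if $F(x^k)=0$.

Formula (3) is the update of [4]. The pivot rule is the one implemented there, and it satisfies the threshold condition of [4] for every admissible $\alpha$. In the restarted method a new matrix $B_k$ is supplied whenever $m$ divides $k$.

The first theorem is the argument of [4], carried out in the maximum norm.

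**Theorem 2.1:** *Let $r\in(0,1)$, $\beta=\|F'(x^*)^{-1}\|$ and $\beta\delta<2^{1-m}r/(1+r)$. There is $\varepsilon>0$ with the following property. If $\|x^0-x^*\|\le\varepsilon$, and $\|B_k-F'(x^*)\|\le\delta$ whenever $m$ divides $k$, then the restarted method is well defined and $\|x^{k+1}-x^*\|\le r\|x^k-x^*\|$ at every iteration.*

*Proof:* Put $E_k=B_k-F'(x^*)$. For $i\in I_j$, (3) gives

$$(E_{k+1})_{ij}\,s_j^k=\big(F(x^{k+1})-F(x^k)-F'(x^*)s^k\big)_i-\sum_{l\ne j}(E_k)_{il}\,s^k_l .$$

While the iterates stay within $\varepsilon$ of $x^*$, each update therefore satisfies $\|E_{k+1}\|\le2\|E_k\|+K\varepsilon^p$. Hence $\|E_k\|\le\Delta:=2^{m-1}(\delta+K\varepsilon^p)$. For small $\varepsilon$ we have $\beta\Delta<1$, so $B_k$ is nonsingular, and (2) yields

$$\|x^{k+1}-x^*\|\le\frac{\beta(\Delta+K\varepsilon^p)}{1-\beta\Delta}\,\|x^k-x^*\|\le r\|x^k-x^*\|.$$

The result follows by induction. □

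In particular, $\delta=r2^{-m}/\beta$ is admissible in every dimension. This value cannot be improved by more than a factor 8. The example below imitates Wilkinson's doubling of entries in Gaussian elimination ([10]). The doubling occurs in two rows whose effects cancel until the last update.

**Theorem 2.2:** *Let $m\ge2$, $r\in(0,1)$, and let $\beta,\delta>0$ satisfy $\beta\delta>8r2^{-m}$. There are a system $F(x)=Ax$ of order $2m+2$ with $\|A^{-1}\|=\beta$, a matrix $B_0$ having the pattern with $\|B_0-A\|\le\delta$, and arbitrarily small $x^0$, such that $\|x^m\|>r\|x^{m-1}\|>0$.*

*Proof:* Choose $\delta'<\beta\delta/2$ and $\gamma\in(0,1)$ with $\gamma(1+\gamma)^{m-2}\delta'>r$. Let $e_0,\dots,e_{m-1}$ be the canonical basis of $\mathbb R^m$. Define $S$ and $G$ by

$$Se_k=e_{k+1},\qquad Ge_k=2\gamma(e_0+\dots+e_k)-2e_{k+1}\qquad(k\le m-2),$$

and $Se_{m-1}=0$, $Ge_{m-1}=2e_{m-1}$. Let $C$ be a nonsingular matrix without zero entries, scaled so that $\|C^{-1}\|\le1$ and $\|GC^{-1}\|\le1$.

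The unknowns are $x=(p,w,a,b)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R$. With $d=w-Gp$ and a small $\theta>0$, the components of $Ax$ are

$$Cp,\qquad \theta^{-2}d,\qquad f=\theta^{-2}a+d_0+\dots+d_{m-2},\qquad f+b+d_{m-1}.$$

Solving in this order shows that $\|A^{-1}\|=2+\theta^2$ for small $\theta$. To obtain $B_0$, replace $C$ by $C(I+\theta S)$ and add $\delta'w_0$ to each of the last two rows. Then $\|B_0-A\|=\delta'$ for small $\theta$. Take $x^0=(e_0,Ge_0,0,0)$.

We claim that the pivot of step $k\le m-2$ is $w_{k+1}$. Assume this for the earlier steps. The first $2m$ rows have not changed, and $B_k$ is block triangular and nonsingular. The last two rows have the same error, a linear form in $w_0,\dots,w_k$ which is bounded as $\theta\to0$. From $Ax^{i+1}=-(B_i-A)s^i$ we obtain, for $i\le k+1$,

$$p^i=\theta^i(e_i+O(\theta)),\qquad w^i=Gp^i,\qquad a^i=O(\theta^{i+1}),\qquad b^i=0.$$

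Thus $s^k=-\theta^k[(e_k,Ge_k,0,0)+O(\theta)]$, which proves the claim.

The error entry created at step $k$ is $\gamma$ times the sum of the preceding entries, up to $O(\theta)$. It therefore equals $\gamma(1+\gamma)^k\delta'+O(\theta)$. For $k=m-2$ it is created in the last row only, because $f$ does not contain $w_{m-1}$. Subtracting the last two equations at the next step gives

$$|b^m|=2\theta^{m-1}\big[\gamma(1+\gamma)^{m-2}\delta'+O(\theta)\big],\qquad\|x^{m-1}\|=\theta^{m-1}[2+O(\theta)].$$

Hence $\|x^m\|>r\|x^{m-1}\|$ for small $\theta$. Finally, multiply $A$ and $B_0$ by $(2+\theta^2)/\beta$, and multiply $x^0$ by any small positive number. The ratio $\|x^m\|/\|x^{m-1}\|$ is unchanged. □

## 3. Divergence Theorems

The matrix of Theorem 2.2 depends on $m$. We now construct a single system which amplifies arbitrarily small matrix errors until the iteration diverges.

**The Example:** Let $\theta>0$ be small, and write the unknown as

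$$x=\Big(\frac{p_1}{10},\frac{p_2}{10},\frac{p_3}{10},\frac{p_4}{10},\ \frac{21}{20}w_1,\ \frac85w_2,\ w_3,\ \frac12w_4,\ w_5\Big).$$

We regard the $p_i$, the $w_j$ and the rows of matrices as linear forms in $x$. Put $Y=p_1+p_2+p_3$ and $Z=p_1+p_2-p_3$. The nine components of $F(x)=Ax$ are

$$\begin{aligned}
d_1&=w_1-p_1, & f_1&=w_1+d_2+d_3,\\
d_2&=w_2-Y, & f_2&=Y,\\
d_3&=w_3-(p_1+Y-Z/3), & f_3&=Z,\\
d_4&=w_4-\big(p_1+Y+(\tfrac13-\theta)Z+p_4\big),\qquad & f_4&=f_1+d_4+\theta p_4/15,\\
d_5&=w_5-p_4.
\end{aligned}$$

The variable $w_j$ occurs in $d_j,f_1,f_4$ for $j=1,2,3$. The variable $w_4$ occurs only in $d_4,f_4$, and $w_5$ only in $d_5$. Define

$$u=w_1,\qquad y=w_2,\qquad z=3(w_1+w_2-w_3),\qquad q=w_5 .$$

The forms $u,y,z,q,d_1,\dots,d_5$ are coordinates on $\mathbb R^9$. We denote the corresponding basis vectors by $e_u,e_y,\dots$. We have

$$\begin{aligned}u&=f_1-d_2-d_3,& y&=f_2+d_2,\\ z&=f_3+3(d_1+d_2-d_3),\qquad& q&=\tfrac{15}{\theta}(f_4-f_1-d_4)+d_5,\end{aligned}\tag{4}$$

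so $A$ is nonsingular.

Given $\eta>0$, let $E^*$ be the matrix whose rows $d_1,\dots,d_5$ vanish and whose rows $f_1,\dots,f_4$ are, respectively,

$$\frac2\eta\,z,\qquad p_1+\frac{12}5Y-\frac{169}{25}Z,\qquad Y-4Z,\qquad\frac2\eta\,z .$$

It has the pattern. Let $\bar x=\frac35e_u+\frac25e_y+e_z$, and let $X$ be the open cone of nonzero multiples of the points $x$ with $\|x-\bar x\|<\eta$.

**Theorem 3.1:** *Fix a sufficiently small $\theta>0$, and then a sufficiently small $\eta>0$. Let $x^0\in X$ and $B_0=A+\delta E$, where $0<\delta<\eta^2$, $E$ has the pattern, and $\|E-E^*\|<\eta$. Then the nonrestarted method for $Ax=0$ is well defined, and*

$$\|x^{k+1}\|\ge\tfrac65\,\|x^k\|>0\qquad\text{for all }k\ge18\ln(1/\delta).$$

The iteration has two phases. In the first, the pivots repeat with period six, and each period multiplies the errors in rows $f_1$ and $f_4$ by about $3/2$. These errors nearly cancel in the expression (4) for $q$. When they reach order $\theta$, the pivot $w_4$ is chosen once and destroys the cancellation. In the second phase the pivot is always $w_5$, so row $f_4$ is never repaired.

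**Notation:** The constants in $O(\theta)$ and $O(\theta^2)$ are absolute. Other constants may depend on $\theta$, but on nothing else. A term $o(1)$ tends to zero with $\eta$, uniformly in $\delta,E,x^0,k$. We write $a\approx b$ for $a=b+o(1)$.

Table 1 gives the moduli of the last five coordinates of $x$ for some directions with $d_1=\dots=d_5=0$. The first four coordinates have modulus at most $\frac15\max(|u|,|y|,|z|,|q|)$, so they are never the largest in these cases. The table therefore determines the possible pivots for all nearby directions.

*Table 1*

| $(u,y,z,q)$ | $\frac{21}{20}w_1$ | $\frac85w_2$ | $w_3$ | $\frac12w_4$ | $w_5$ | Pivot |
|---|---|---|---|---|---|---|
| $(\frac35,\frac25,1,0)$ | 0.63 | 0.64 | $\frac23$ | $\frac23-\frac\theta2$ | 0 | $w_3$ or $w_4$ |
| $(1,0,0,0)$ | 1.05 | 0 | 1 | 0.5 | 0 | $w_1$ |
| $(-\frac75,1,0,0)$ | 1.47 | 1.6 | 0.4 | 0.2 | 0 | $w_2$ |
| $(-2,1,0,0)$ | 2.1 | 1.6 | 1 | 0.5 | 0 | $w_1$ |
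| $(1,0,0,-\rho)$, $\frac54\le\rho\le2$ | 1.05 | 0 | 1 | $\frac{\rho-1}2$ | $\rho$ | $w_5$ |
| $(0,0,0,1)$ | 0 | 0 | 0 | 0.5 | 1 | $w_5$ |

**The Error Equations:** Put $E_k=B_k-A$ and $M_k=A^{-1}E_k$. Then

$$x^k=-(I+M_k)s^k,\qquad x^{k+1}=-M_ks^k,\qquad s^{k+1}=M_ks^k-M_{k+1}s^{k+1}. \tag{5}$$

If the pivot is $w_j$, each row $R$ of $E_k$ whose equation contains $w_j$ becomes

$$R-\frac{Rs^k}{w_j(s^k)}\,w_j , \tag{6}$$

which vanishes at $s^k$.

As long as no $p_i$ is a pivot, the first four columns and the rows $f_2,f_3$ do not change. Moreover, *the rows $d_j$ of $E_k$ remain $O(\eta\delta)$*. Indeed, only one entry of such a row can change, and after each update its modulus is at most the sum of the moduli of the fixed entries.

Let $v_k$ be the part of row $f_1$ of $E_k$ in the columns $w_1,w_2,w_3$. Write the corresponding part of row $f_4$ as $v_k+\theta v_k'/15$. Both $v_k$ and $v'_k$ are forms in $u,y,z$, whose coefficients we denote by $(v_k)_u$, etc.

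Suppose that all pivots so far have been among $w_1=u$, $w_2=y$ and $w_3=u+y-z/3$. Each of these updates has the form

$$v_{k+1}=v_k-\frac{v_ks^k+O(\eta\delta\|s^k\|)}{w_j(s^k)}\,w_j , \tag{7}$$

and $v'_k$ satisfies the same recursion. By (4), row $q$ of $M_k$ is $v_k'+O(\eta\delta)$, and its rows $d_j$ are $O(\eta\delta)$.

We call $(u,y,z,d_1,d_2,d_3)$ the *core* of a vector. The rows $f_1,f_2,f_3,d_1,d_2,d_3$ involve only the core. Hence $M_k$ is block triangular, and (5) holds for the cores alone. The core block of $M_k$ is

$$e_uv_k+\delta N_k,\qquad N_k=N+O(\eta). \tag{8}$$

Here $N$ is a fixed matrix which satisfies, for vectors $g$ with zero $d$-coordinates,

$$Ng=\Big(g_u+\frac{12}5g_y-\frac{169}{25}g_z\Big)e_y+(g_y-4g_z)\,e_z. \tag{9}$$

We say that an index $k$ is *regular* if the method is defined up to $s^k$, all earlier pivots are among $w_1,w_2,w_3$, and the following conditions hold with $t=(v_k)_z$.

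- **(a)** $0<t\le2\theta/5$ and $|(v_k)_u|,|(v_k)_y|\le\eta^{1/2}t$.
- **(b)** The step $s^k$ is a nonzero multiple of a vector with $z=1$ and $u+y=1+\chi$, where
$$|y-\tfrac25|\le2\theta,\qquad|\chi+\tfrac{22}5t|\le\tfrac\theta{20},\qquad|q|,|d_1|,\dots,|d_5|\le\eta^{1/2}.$$
- **(c)** $v_k'=\omega v_k+W$, where $|\omega|+\delta/t\le\eta$ and $\|W\|\le\eta^{3/4}\delta$.

**Lemma 3.1:** *At a regular index, either the pivot is $w_3$ and $t<\theta/4$, or the pivot is $w_4$ and $t>\theta/5$.*

*Proof:* We have $|\chi|\le2\theta$, so the first line of Table 1 applies. The two competing moduli are $\frac23+\chi$ and $\frac23+\frac12(\chi-\theta)+o(1)$. Their difference is $\frac12(\chi+\theta)+o(1)$. If $t\le\theta/5$, then $\chi\ge-0.93\,\theta$ and the difference is positive. If $t\ge\theta/4$, then $\chi\le-1.05\,\theta$ and it is negative. □

**Lemma 3.2:** *If $k$ is regular and its pivot is $w_3$, then $k+6$ is regular and $(v_{k+6})_z\ge\frac75(v_k)_z$.*

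*Proof:* Renumber so that $k=0$. Put

$$h=1+\chi,\qquad L=h-\tfrac13,\qquad\mu=-t/L,\qquad\varphi(g)=g_y-hg_z .$$

Then $\mu=O(\theta)$ and $\delta=O(\eta|\mu|)$.

We first dispose of the coordinates $q$ and $d_j$. During at most six steps with pivots among $w_1,w_2,w_3$, (7) bounds $\|v_i\|$ by an absolute multiple of $t$. The form $W_i=v_i'-\omega v_i$ also satisfies (7), so $W_i=O(\eta^{3/4}\delta)$. Thus $M_i=O(\theta)+o(1)$, and $I+M_i$ has a bounded inverse. Row $q$ of $M_i$ is $\omega$ times row $u$, up to $O(\eta^{3/4}\delta)$. By (5),

$$q(s^{i+1})-\omega u(s^{i+1}),\quad d_j(s^{i+1})\ =\ O(\eta^{3/4}\delta)\big(\|s^i\|+\|s^{i+1}\|\big).$$

At each step below, the core of $s^{i+1}$ has norm at least a constant times $\delta\|s^i\|$. It follows, one step after another, that

$$q(s^{i+1}),\quad d_j(s^{i+1})\ =\ O(\eta^{3/4}\|s^{i+1}\|). \tag{10}$$

So we may read the pivots from Table 1 using only $(u,y,z)$.

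Let $g^i$ be a multiple of the core of $s^i$, with $g^0_z=1$ and

$$\lambda_i(I+M_{i+1})g^{i+1}=M_ig^i .$$

Here $M_i$ stands for the core block (8). For bounded $g^i$ we choose the scalar $\lambda_i$ in one of two ways.

*Case I: $|v_ig^i|$ has exact order $|\mu|$.* By (8), the coordinates of $\lambda_ig^{i+1}$ other than $u$ are those of $\delta(N_ig^i-\lambda_iN_{i+1}g^{i+1})$, so they are $O(\delta)$. Its $u$-coordinate is $(v_ig^i+O(\delta))/(1+(v_{i+1})_u)$. We take this number as $\lambda_i$. Since $Ne_u=e_y$, we get

$$g^{i+1}=e_u+\frac\delta\mu\,b^{i+1},\qquad b^{i+1}_u=0,\qquad b^{i+1}\approx\frac{\mu\,(1+(v_{i+1})_u)}{v_ig^i}\,Ng^i-\mu e_y. \tag{11}$$

The pivot of step $i+1$ is then $w_1$.

*Case II: $v_ig^i=O(\delta)$.* We take $\lambda_i=\delta$. Then $g^{i+1}$ is bounded, and

$$g^{i+1}=\Big(\frac{v_ig^i}{\delta}-v_{i+1}g^{i+1}\Big)e_u+N_ig^i-\delta N_{i+1}g^{i+1}. \tag{12}$$

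We now follow the six steps. By (7), each update gives $v_{i+1}g^i=O(\eta\delta)$. The pivot $w_1$ changes only the $u$-coefficient of $v_i$, and the pivot $w_2$ only its $y$-coefficient.

*Step 0 (pivot $w_3$).* Here $v_0g^0=t(1+o(1))$ and $w_3(g^0)=L$. By (7) and (11),

$$v_1/\mu\approx u+y-hz,\qquad b^1\approx-\frac{1+\mu}{L}Ng^0-\mu e_y .$$

*Step 1 (pivot $w_1$).* Here $v_1g^1=\mu(1+o(1))$. The update and (11) give

$$(v_2)_u/\delta\approx-\varphi(b^1),\qquad b^2\approx(1-\mu)e_y .$$

*Step 2 (pivot $w_1$).* Now

$$v_2g^2/\delta\approx\varphi(b^2)-\varphi(b^1)\approx1+\frac{1+\mu}L\varphi(Ng^0),\qquad(v_3)_u/\delta\approx\mu-1 .$$

By (12), $g^3_z=O(\eta)$ and $g^3\approx\sigma e_u+e_y$, where

$$\sigma=1-\mu+\frac{1+\mu}L\,\varphi(Ng^0).$$

Since $N\bar x=-\frac{26}5e_y-\frac{18}5e_z$, condition (b) gives $\sigma=-\frac75+O(\theta)+o(1)$. So the next pivot is $w_2$.

*Step 3 (pivot $w_2$).* Here $v_3g^3=\mu(1+o(1))$. From $v_4g^3=O(\eta\delta)$ and $g_z^3=O(\eta)$ we get $(v_4)_y=O(\eta|\mu|)$. By (11),

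$$b^4\approx\big(\sigma+\tfrac{12}5-\mu\big)e_y+e_z .$$

*Step 4 (pivot $w_1$).* Put $\nu=\mu-1-h=-2+O(\theta)$. Then

$$v_4g^4/\delta\approx\nu,\qquad(v_5)_u/\delta\approx h .$$

By (12), $g^5_z=O(\eta)$ and $g^5\approx\nu e_u+e_y$. So the next pivot is $w_1$.

*Step 5 (pivot $w_1$).* We need $v_5g^5$ up to $o(\delta)$, although $\delta/|\mu|$ may be far smaller than $\eta$. We therefore compare $g^5$ directly with $g^3$. In the coordinates $y$ and $z$, (12) reads exactly

$$g^3=N_2e_u+\frac\delta\mu(N_2b^2-\mu N_3g^3),\qquad g^5=N_4e_u+\frac\delta\mu(N_4b^4-\mu N_5g^5).$$

By (4), rows $y$ and $z$ of $\delta N_i$ are fixed combinations of the rows $f_2,f_3,d_1,d_2,d_3$ of $E_i$. Among these, Step 2 changes only row $d_1$. That row is $O(\eta\delta)$ and vanishes at $g^1$ after Step 1, and $g^2-g^1=O(\delta/|\mu|)$. By (6), its change is $O(\eta\delta^2/|\mu|)$. Step 3 adds only multiples of the form $y$, which vanishes at $e_u$. Hence the coordinates $y,z$ of $(N_4-N_2)e_u$ are $O(\eta\delta/|\mu|)$.

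Using (9), we conclude that

$$g^5_y-g^3_y=O(\delta/|\mu|),\qquad g^5_z-g^3_z=\frac\delta\mu\Big(\sigma-\frac{13}5+o(1)\Big).$$

The forms $v_4$ and $v_5$ differ only in their $u$-coefficients, so

$$v_5g^5=v_4g^3+(v_5)_ug^5_u-(v_4)_ug^3_u+(v_4)_y(g^5_y-g^3_y)+(v_4)_z(g^5_z-g^3_z).$$

Therefore

$$v_5g^5/\delta\approx h\nu+(1-\mu)\sigma-h\big(\sigma-\tfrac{13}5\big).$$

After the update,

$$(v_6)_u=O(\delta),\qquad(v_6)_y=O(\eta|\mu|),\qquad t':=(v_6)_z=-h\mu(1+o(1)). \tag{13}$$

Finally, (12) gives

$$g^6_z\approx1,\qquad g^6_y\approx\tfrac25-\chi+\mu,\qquad g^6_u\approx-h^2+\tfrac85h+2h\mu-(\chi+\mu)\sigma. \tag{14}$$

It remains to verify that the index 6 is regular.

*Condition (a).* By (13), $t'/t\approx h/L=\frac32+O(\theta)$. Thus $\frac75\le t'/t\le\frac85$. Since $t<\theta/4$, condition (a) follows from (13).

*Condition (b).* By (14), the new value of $\chi$ is

$$\chi'\approx\tfrac{22}5\mu-\chi^2+2\chi\mu-(\chi+\mu)\big(\sigma+\tfrac75\big).$$

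The coefficients in (9) were chosen so that no first-order term other than $\frac{22}5\mu$ appears here. Hence $\chi'+\frac{22}5t'=O(\theta^2)+o(1)$, which is smaller than $\theta/20$ in modulus. Also $t<\theta/4$ gives $|\chi|\le1.15\,\theta$ and $|\mu|\le0.4\,\theta$, so the new $y$ is within $2\theta$ of $\frac25$. The bounds for $q$ and $d_j$ follow from (10).

*Condition (c).* Recall that $W_i=O(\eta^{3/4}\delta)$ and $W_{i+1}g^i=O(\eta\delta)$. Since $g^2=e_u+O(\eta)$, we have $(W_3)_u=O(\eta\delta)$. Since $g^3_z,g^4_z,g^5_z$ are $O(\eta)$, we obtain in turn that $(W_4)_y$, $(W_5)_u$ and $(W_6)_u$ are $O(\eta\delta)$.

Put $\omega'=\omega+(W_6)_z/t'$. By (13), $v_6'-\omega'v_6=O(\eta\delta)$. Moreover,

$$|\omega'|+\frac\delta{t'}\le|\omega|+\frac57\big(1+O(\eta^{3/4})\big)\frac\delta t\le\eta .$$

This proves (c). □

**Lemma 3.3:** *If $k$ is regular and its pivot is $w_4$, then the method is well defined at all later steps, and $\|x^{i+1}\|\ge\frac65\|x^i\|>0$ for all $i\ge k+2$.*

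*Proof:* By regularity, $M_k\approx t\,e_uz$. Normalize $s^k$ as in (b). Row $f_4$ of $E_k$ takes the value $t+o(1)$ at $s^k$, and $w_4(s^k)\approx\frac43+\chi-\theta$. Only the rows $f_4$ and $d_4$ are updated. By (4) and (6),

$$M_{k+1}\approx M:=t\,e_uz-\tau\,e_qw_4,\qquad\tau=\frac{15\,t}{\theta\,(\frac43+\chi-\theta)} .$$

Since $\theta/5<t\le2\theta/5$, we have $2\le\tau\le5$. Thus $\rho:=\tau/(\tau-1)$ lies in $[\frac54,2]$. We have $w_4(e_u)=w_4(e_q)=1$, so $I+M$ is triangular in a suitable ordering, with diagonal $1,\dots,1,1-\tau$. Its inverse is bounded.

By (5),

$$s^{k+1}\approx t(I+M)^{-1}e_u=t(e_u-\rho e_q).$$

Its pivot is $w_5$ by Table 1. This pivot changes only row $d_5$, which remains $O(\eta\delta)$. Therefore $M_i\approx M$, uniformly in $i$, for as long as the pivots are $w_5$.

Put $T=(I+M)^{-1}M$. Then $Te_q=\rho e_q$ and $T(e_u-\rho e_q)=\rho(1-\rho)e_q$. Fix a small absolute constant $\gamma>0$. Let $\mathcal C$ consist of the nonzero multiples of the vectors $e_q+a$, where $q(a)=0$ and the coordinates $u,y,z,d_j$ of $a$ have modulus at most $\gamma$. Then $s^{k+2}\in\mathcal C$, and every vector of $\mathcal C$ has pivot $w_5$. Furthermore,

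$$T(e_q+a)=(\rho+O(\gamma))\,e_q+t\,z(a)\,e_u ,$$

with an absolute constant. Since $t<\frac12$, every matrix sufficiently close to $T$ maps $\mathcal C$ into itself. By (5) and induction, $B_i$ is nonsingular and $s^i\in\mathcal C$ for all $i\ge k+2$.

Again by (5), up to a common nonzero factor,

$$x^i=(\tau-1)e_q+O(\gamma)+o(1),\qquad x^{i+1}=\tau e_q+O(\gamma)+o(1).$$

As $\rho\ge\frac54$, the result follows for small $\gamma$ and $\eta$. □

*Proof of Theorem 3.1:* Initially $t=\delta(2/\eta+O(\eta))=O(\eta)$, while $(v_0)_u$, $(v_0)_y$ and $v_0'$ are $O(\eta\delta)$. Hence $M_0=O(\eta)$, and $s^0$ is a nonzero multiple of $\bar x+O(\eta)$. So the index 0 is regular, with $\omega=0$.

By Lemmas 3.1 and 3.2, the indices $0,6,12,\dots$ are regular until one of them, say $6l$, has pivot $w_4$. This must happen, because at a regular index $6l$ so reached,

$$(7/5)^l\,\delta/\eta\le t\le2\theta/5 .$$

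In particular $(7/5)^{l+1}\le1/\delta$, and so $6l+2\le18\ln(1/\delta)$. Lemma 3.3 completes the proof. □

The data of Theorem 3.1 form open sets which are preserved when $x^0$ and $B_0-A$ are scaled down. Suppose $x^0$ and $B_0$ are drawn uniformly from small balls about $0$ and $A$, the latter within the matrices having the pattern. Then the probability of divergence has a positive lower bound independent of both radii.

Taking $\delta=e^{-(m-1)/18}$, we also see that for this one system every tolerance which guarantees a decreasing error in the restarted method is $O(e^{-m/18})$. Exponential dependence on $m$ is therefore unavoidable even when the dimension and the condition number are fixed.

We finally consider the usual initialization by the exact Jacobian.

**Theorem 3.2:** *For each $n\ge10$ there is a polynomial map $F:\mathbb R^n\to\mathbb R^n$ of degree three, whose only zero is $0$ and with $F'(0)$ nonsingular, having the following property. As $\varepsilon\to0$, the nonrestarted method, started with the exact Jacobian, is well defined and diverges to infinity from a set of initial points occupying a fraction at least $1-9/n-O(\varepsilon)$ of $[-\varepsilon,\varepsilon]^n$.*

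*Proof:* Fix $\theta$ and $\eta$ as in Theorem 3.1. Constants may now depend on them and on $n$. For $(x,\xi)\in\mathbb R^9\times\mathbb R^{n-9}$ put

$$F(x,\xi)=\big(Ax+(\xi^T\xi)(E^*x+A\bar x),\ \xi\big).$$

Its only zero is the origin, where the Jacobian is nonsingular. In the columns of $x$ its pattern is that of $A$.

Let $(x^0,\xi^0)$ lie in the cube, with $\delta=(\xi^0)^T\xi^0>0$. The matrix $B_0=F'(x^0,\xi^0)$ is block triangular, with diagonal blocks $A+\delta E^*$ and $I$. For small $\varepsilon$ we have $\delta<\eta^2$, and the first step gives

$$\xi^1=0,\qquad x^1=\delta(A+\delta E^*)^{-1}(A\bar x+2E^*x^0)=\delta(\bar x+O(\varepsilon)).$$

Hence $x^1\in X$ and $\|x^1\|\le c\varepsilon^2$ for a constant $c$.

Suppose that $\|\xi^0\|>\|x^0\|+c\varepsilon^2$. Then the first pivot is a coordinate of $\xi$. Since $\xi^1=0$, the update changes neither diagonal block. From then on $\xi^k=0$, and the method coincides with the method for $Ax=0$ started from $x^1$ and $A+\delta E^*$. It diverges by Theorem 3.1.

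By symmetry, $\|\xi^0\|>\|x^0\|$ on a fraction $(n-9)/n$ of the cube. The margin $c\varepsilon^2$ removes a fraction $O(\varepsilon)$. □

## 4. Conclusions

For the sparse one-column method, the restarts in the theorem of [4] cannot be removed. It does not help to assume that $F$ is linear, to start from the exact Jacobian, or to exclude initial data of measure zero. In the maximum norm, the best tolerance depending only on $r$, $m$ and $\beta$ lies between $r2^{-m}/\beta$ and $8r2^{-m}/\beta$ for $m\ge2$.

The divergence is caused by the restriction of the update to the sparsity pattern. On the data of Theorem 3.1 with small $\delta$, the Modified Newton method converges linearly and Schubert's method converges superlinearly. The version which corrects the whole column terminates in at most 18 steps. This follows from Gay's theorem, since the estimate in the proof of Theorem 2.1 keeps its matrices nonsingular for that long.

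Our systems are specially constructed, and we do not claim that divergence is typical among sparse problems. The results refer to exact arithmetic. The iterates first approach the solution very closely, so a practical stopping test may end the computation before they depart. We leave open the smallest dimension in which a linear example exists, and whether one exists with a tridiagonal or a diagonally dominant matrix.
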